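\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,a4wide,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\fo}{f_\rho}
\newcommand{\hs}{\mathrm{HS}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}

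\title[A short proof of optimal rates for inverse learning]{A Short Proof Of The Optimal Rates For Statistical Inverse Learning Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the recovery of an element $f$ of a Hilbert space from noisy values of $Af$ at random design points. Blanchard and M\"ucke proved that spectral regularization attains the minimax rate over H\"older source sets, in all interpolation norms and all moments, with the right dependence on the noise level and the source radius. We give a short, self-contained proof. A scalar inequality, applied to one eigenvector at a time, compares all powers of the regularized population and empirical covariance operators. This gives an error bound valid for every sample, and the upper rate follows by taking moments. The lower rates follow by testing signs under two-valued outputs. The argument also shows for exactly which noise parameters the original lower rate is uniform, and gives the minimax rate for the remaining ones.
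\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting}
Let $A$ be a known linear map from a Hilbert space $\h$ into the real functions on a set $\X$. The data are $n$ independent copies of a pair $(X,Y)$ with
\[
Y=(Af)(X)+\eps\,,\qquad \E[\eps\,|\,X]=0\,,
\]
and the law $\nu$ of $X$ is unknown. Let $B$ be the covariance operator, determined by $\inner{Bf,f}=\int (Af)^2\,d\nu$. The error of an estimator $\widehat f$ is measured by $\norm{B^s(f-\widehat f)}$ with $0\le s\le\frac12$. The endpoints of this scale are the reconstruction error in $\h$ and the prediction error in $L^2(\nu)$.

\subsection{Overview of the results}
Suppose that $f=B^rh$ with $\norm h\le R$, that the eigenvalues of $B$ decay like $j^{-b}$, and that the noise satisfies a Bernstein condition with parameters $(\sigma,M)$. The main result of Blanchard and M\"ucke \cite{BM} is that every spectral method of qualification at least $r+s$ converges in all moments at the rate
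\[
R\Big(\frac{\sigma^2}{R^2n}\Big)^{\frac{b(r+s)}{2br+b+1}}\,,
\]
with an asymptotic constant free of $\sigma,M,R$, and that this rate is minimax optimal.

Our proof of the upper rate rests on one inequality. Let $P$ and $Q$ be the normalized population and empirical covariance operators, each shifted by the regularization parameter $\lam$. For every sample and every exponent $u\ge0$,
\begin{equation}\label{eq:intro}
\norm{Q^{-u}P^u}\le 1+C_u\,\lam^{-\max(u,1/2)}\,U\,,\qquad U=\norm{(Q-P)P^{-1/2}}_\hs\,.
\end{equation}
The error involves the exponents $s$, $\frac12$ and $r$. At the optimal $\lam$, the variable $U$ has order $\lam^{r+1/2}$, so \eqref{eq:intro} handles all three, however large $r$ is. Moreover, $U$ has the same form as the noise term, and a single moment estimate controls both.

The lower rate needs one correction. It is stated in \cite{BM} uniformly over all positive $(\sigma,M,R)$, but proved with Gaussian noise and $M=\sigma$. We show that it is uniform over a set of parameters when $M/\sigma$ is bounded away from zero on that set, and that this condition is necessary. For the whole parameter range we obtain matching upper and lower rates, in which $\sigma$ is replaced by an explicit noise level $\tau$. One has $\tau=\sigma$ whenever $M\ge\sigma/3$.

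\subsection{Related work}
Rates governed by the effective dimension were obtained for Tikhonov regularization by Caponnetto and De Vito \cite{CDV}. General spectral methods were analyzed without eigenvalue assumptions by Bauer, Pereverzev and Rosasco \cite{BPR}. The results of \cite{BM} join these two lines; see \cite{AHM} for a survey.

The proof of the upper rate in \cite{BM} bounds $\norm{Q^{-1}P}$ by a Neumann series on an event of high probability. It passes to exponents below one by the Cordes inequality $\norm{S^uT^u}\le\norm{ST}^u$, and treats larger $r$ by a separate perturbation theorem. Moments then require a second, cruder error bound for very large deviations. The closest earlier simplification known to us is that of Guo, Lin and Zhou \cite{GLZ}, who consider the prediction error; see also \cite{LGZ}. Their second order resolvent identity bounds $\norm{Q^{-1}P}$ at every confidence level, and we owe to them the idea of estimating this kind of product for every sample. Their argument still uses the Cordes inequality and a separate treatment of high smoothness. Inequality \eqref{eq:intro} replaces all three ingredients (Table~\ref{ta:tools}).

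\begin{table}[ht]
{\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Blanchard, M\"ucke \cite{BM} & Guo, Lin, Zhou \cite{GLZ} & This paper\\
\hline
Exponent $1$ & Neumann series & second order identity & Lemma \ref{le:powers}\\
\hline
Smaller exponents & Cordes inequality & Cordes inequality & Lemma \ref{le:powers}\\
\hline
Large $r$ & second decomposition, & second decomposition, & Lemma \ref{le:powers}\\
 & power series & Lipschitz estimate & \\
\hline
Moments & tail bounds, fallback & tail bounds, & Lemma \ref{le:ros}\\
 & bound, integration & integration & \\
\hline
Lower rate & packing, Fano's lemma & N/A & tests of signs\\
\hline
\end{tabular}}
\medskip
\caption{\label{ta:tools}The tools used at each step.}
\end{table}

Among other approaches, Dicker, Foster and Hsu \cite{DFH} treat the mean squared prediction error by operator Bernstein inequalities. Lin, Rudi, Rosasco and Cevher \cite{LRRC} cover targets outside $\h$, and source conditions built from operator monotone and Lipschitz functions. Gupta and Sivananthan \cite{GS} remove this restriction on the source condition. Mourtada and Rosasco \cite{MR} give an elementary analysis by exchangeability. It concerns the mean squared prediction error of Tikhonov regularization, and its bias bound does not improve with $r>0$.

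Several of our ingredients are borrowed. Working in an eigenbasis, as in Lemma~\ref{le:powers}, is the classical way to show that Lipschitz functions are operator Lipschitz in Hilbert--Schmidt norm; see \cite{Kit} for that result and \cite{RBM} for a use in inverse learning. What we add is the weighted, multiplicative form \eqref{eq:intro} and the observation that it suffices for the whole upper bound. Lemma~\ref{le:ros} is Rosenthal's inequality in Hilbert space \cite{Ros,Pin}, and we include its standard proof. Bounding higher moments through the effective dimension follows \cite{CDV,MMMG}. The lower bound uses Assouad's method \cite{Ass} (see \cite[Chapter 2]{Tsy}), with two-valued outputs as in \cite{CDV} and the dyadic block of eigenvectors of \cite{BM}.

Section~\ref{se:notation} fixes the notation and Section~\ref{se:main} states the results, which are discussed in Section~\ref{se:disc}. The upper and lower rates are proved in Sections~\ref{se:upper} and~\ref{se:lower}. Appendix~\ref{app:ros} proves the moment inequality. Appendix~\ref{app:dev} derives an exponential deviation bound, which is not needed for the main results.

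\section{Notation and Preliminaries}\label{se:notation}

The framework is that of \cite{BM}. We write $\norm\cdot$ for Hilbert space and operator norms, $\norm\cdot_\hs$ for the Hilbert--Schmidt norm, and $\norm\zeta_{L^p}=\E[\norm\zeta^p]^{1/p}$ for a random vector $\zeta$.

\subsection{The operator and its discretization}
Let $\X$ be a standard Borel space and $\h$ a real separable Hilbert space.

\begin{assumption}
Each function $Af$ is measurable, and there is $\kappa>0$ such that $|(Af)(x)|\le\kappa\norm f$ for all $f\in\h$ and $x\in\X$.
\end{assumption}

Thus $(Af)(x)=\inner{f,F_x}$ for a measurable map $x\mapsto F_x\in\h$ with $\norm{F_x}\le\kappa$. Write $F\otimes F=\inner{\cdot,F}F$. For a distribution $\nu$ on $\X$ and a sample $\z=(\x,\y)\in(\X\times\R)^n$, put
\[
B=B_\nu=\int F_x\otimes F_x\,\nu(dx)\,,\qquad
B_\x=\frac1n\sum_{i=1}^nF_{x_i}\otimes F_{x_i}\,,\qquad
S_\x^\star\y=\frac1n\sum_{i=1}^ny_iF_{x_i}\,.
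\]
A bar denotes division by $\kappa^2$, so that $\bar B$ and $\bar B_\x$ are nonnegative operators of trace at most one. Let $\mu_1\ge\mu_2\ge\dots$ be the positive eigenvalues of $B$, with orthonormal eigenvectors $e_j$. If $B$ has finite rank, the sequence $(\mu_j)$ is continued by zeros.

\subsection{Statistical model, noise assumption, and prior classes}
For $b>1$ and $\alpha,\beta>0$, the classes of marginals are
\begin{align*}
\PPP^<(b,\beta)&=\{\nu:\ \mu_j\le\beta j^{-b}\text{ for all }j\}\,,\\
\PPP^>(b,\alpha)&=\{\nu:\ \mu_j\ge\alpha j^{-b}\text{ for all }j\}\,,\\
\PPP^>_{strong}(b,\alpha)&=\{\nu\in\PPP^>(b,\alpha):\ \mu_{2j}\ge2^{-\gamma}\mu_j\text{ for some }\gamma>0\text{ and all large }j\}\,.
\end{align*}
Fix $r>0$. Given a class $\PPP'$ of marginals and $\theta=(\sigma,M,R)\in\R_+^3=(0,\infty)^3$, the model $\M_\theta(\PPP')$ consists of the laws $\rho$ of $(X,Y)$ with marginal $\nu\in\PPP'$ that satisfy two conditions. The first is the source condition
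\begin{equation}\label{eq:source}
\E[Y\,|\,X]=(A\fo)(X)\quad\text{a.s.},\qquad \fo=B^rh\,,\quad\norm h\le R\,.
\end{equation}
The second is the Bernstein condition on $\eps=Y-(A\fo)(X)$:
\begin{equation}\label{eq:bern}
\E[\,|\eps|^k\,|\,X]\le\tfrac12k!\,\sigma^2M^{k-2}\quad\text{a.s., for all integers }k\ge2\,.
\end{equation}
We associate with \eqref{eq:bern} the noise level
\[
\tau=\tau(\sigma,M)=\inf_{k=2,3,\dots}\big(\tfrac12k!\,\sigma^2M^{k-2}\big)^{1/k}\,.
\]
Any noise bounded by $\tau$ satisfies \eqref{eq:bern}. Conversely, \eqref{eq:bern} and Jensen's inequality give $\E[\eps^2|X]\le\tau^2$. Using $k!/2\ge3^{k-2}$ on one side and $k=2,3$ on the other, we have
\begin{equation}\label{eq:tau}
\min(\sigma,3M)\le\tau\le\min\big(\sigma,(3\sigma^2M)^{1/3}\big)\,.
\end{equation}

\subsection{Regularization}
\begin{defi}\label{def:reg}
Let $g_\lam:[0,1]\to\R$, $0<\lam\le1$, be Borel functions, and put $r_\lam(t)=1-tg_\lam(t)$. They form a \emph{regularization of qualification at least} $q\in(0,\infty)$ if there are constants $D,E,\gamma_0,\gamma_q$ such that, for all $t,\lam\in(0,1]$,
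\[
|tg_\lam(t)|\le D\,,\qquad|g_\lam(t)|\le E/\lam\,,\qquad|r_\lam(t)|\le\gamma_0\,,\qquad t^q|r_\lam(t)|\le\gamma_q\lam^q\,.
\]
\end{defi}

The estimator is
\[
f_\z^\lam=g_\lam(\bar B_\x)\bar S_\x^\star\y\,.
\]
Since $S_\x^\star\y$ is orthogonal to $\ker B_\x$, the value $g_\lam(0)$ is irrelevant. We set it to zero and take $\gamma_0\ge1$. Then, for all $t\in[0,1]$,
\begin{equation}\label{eq:filter}
(t+\lam)|g_\lam(t)|\le D+E\,,\qquad(t+\lam)^q|r_\lam(t)|\le2^q\max(\gamma_0,\gamma_q)\,\lam^q\,.
\end{equation}

\section{Main results: upper and lower bounds on convergence rates}\label{se:main}

Throughout, $r>0$, $b>1$, $s\in[0,\frac12]$ and $p>0$ are arbitrary and fixed. The risk of a measurable map $f_\bullet:(\X\times\R)^n\to\h$ over a model $\M$ is
\[
\risk_n(f_\bullet,\M)=\sup_{\rho\in\M}\E_{\rho^{\otimes n}}\big[\norm{B_\nu^s(\fo-f_\z)}^p\big]^{1/p}\,.
\]

\begin{defi}
Let $(\M_\theta)_{\theta\in\Theta}$ be a family of models. Positive numbers $a_{n,\theta}$ are an \emph{upper rate} for the estimators $f_\z^{\lam_{n,\theta}}$ if
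\[
\sup_{\theta\in\Theta}\limsup_{n\to\infty}\ a_{n,\theta}^{-1}\,\risk_n(f_\bullet^{\lam_{n,\theta}},\M_\theta)<\infty\,.
\]
They are a \emph{weak minimax lower rate} if
\[
\inf_{\theta\in\Theta}\limsup_{n\to\infty}\ a_{n,\theta}^{-1}\inf_{f_\bullet}\risk_n(f_\bullet,\M_\theta)>0\,,
\]
and a \emph{strong} one if this holds with $\liminf$ in place of $\limsup$. The estimators are \emph{strong minimax optimal} with rate $a_{n,\theta}$ if it is both an upper rate and a strong lower rate.
\end{defi}

Put
\[
\lam_{n,(\sigma,R)}=\min\Big\{\Big(\frac{\sigma^2}{R^2n}\Big)^{\frac b{2br+b+1}},\,1\Big\}\,,\qquad
a_{n,(\sigma,R)}=R\Big(\frac{\sigma^2}{R^2n}\Big)^{\frac{b(r+s)}{2br+b+1}}\,.
\]
The next three statements correspond to Theorem 3.4, Theorem 3.5 and Corollary 3.6 of \cite{BM}.

\begin{theo}\label{th:upper}
Let $\beta>0$, and let the regularization have qualification at least $q\ge r+s$. Then $a_{n,(\sigma,R)}$ is an upper rate for $f_\z^{\lam_{n,(\sigma,R)}}$ over the models $\M_\theta(\PPP^<(b,\beta))$, $\theta\in\R_+^3$.
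\end{theo}

\begin{theo}\label{th:lower}
Let $\alpha>0$ and $\nu\in\PPP^>(b,\alpha)$. Then $a_{n,(\tau,R)}$ is a weak minimax lower rate over the models $\M_\theta(\{\nu\})$, $\theta\in\R_+^3$. It is a strong one if $\nu\in\PPP^>_{strong}(b,\alpha)$. Both assertions also hold for $a_{n,(\sigma,R)}$ over every $\Theta\subset\R_+^3$ with $\inf_\Theta M/\sigma>0$.
\end{theo}

\begin{cor}\label{cor:opt}
Suppose that $\PPP'=\PPP^<(b,\beta)\cap\PPP^>(b,\alpha)$ is nonempty. Consider the models $\M_\theta(\PPP')$ and a regularization of qualification at least $q\ge r+s$.
\begin{enumerate}
\item[(i)] If $\inf_\Theta M/\sigma>0$, then $f_\z^{\lam_{n,(\sigma,R)}}$ is strong minimax optimal over $\Theta$, with rate $a_{n,(\sigma,R)}$.
\item[(ii)] Over all of $\R_+^3$, $f_\z^{\lam_{n,(\tau,R)}}$ is strong minimax optimal, with rate $a_{n,(\tau,R)}$.
\item[(iii)] If $\inf_\Theta M/\sigma=0$, then $a_{n,(\sigma,R)}$ is not a weak minimax lower rate over $\Theta$.
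\end{enumerate}
\end{cor}

\section{Discussion}\label{se:disc}

\emph{The two noise parameters.} When $M$ is much smaller than $\sigma$, the higher moments in \eqref{eq:bern} force the variance far below $\sigma^2$. This is why the infimum over $\theta$ in the lower rate cannot run over all of $\R_+^3$ unless $\sigma$ is replaced by $\tau$. For each fixed triple $(\sigma,M,R)$, the original rate $a_{n,(\sigma,R)}$ is a lower rate, as one sees by taking $\Theta$ to be a point.

\emph{Non-asymptotic, high probability bounds.} Our error bound, Proposition~\ref{prop:error}, is deterministic, and can be combined with any concentration inequality. In Appendix~\ref{app:dev} we recover in this way the exponential deviation bound of \cite[Corollary 5.9]{BM}.

\emph{Heavy tails.} Theorem~\ref{th:upper} remains true if \eqref{eq:bern} is replaced by $\E[\eps^2|X]\le\sigma^2$ and a uniform bound on one conditional moment of order $k>\max(p,2)$. Indeed, in the final use of H\"older's inequality one can put the factor containing the noise in $L^k$, because the other factors are bounded in every moment. For Tikhonov regularization, deviation bounds under conditions of this kind are given in \cite{MMMG}.

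\emph{Scope.} The proof uses that $U=o(\sqrt\lam)$ at the optimal $\lam$, which comes from $r>0$. We make no claim about targets outside $\h$, which are treated in \cite{LRRC} but not in \cite{BM}.

\section{Proof of Upper Rate}\label{se:upper}

The letter $C$ denotes constants that may depend on $r,s,b,\beta,\kappa$, the order of the moment and the constants of Definition~\ref{def:reg}. They never depend on $n,\lam,\sigma,M,R$ or $\rho$. For $\lam\in(0,1]$, put
\[
P=\bar B+\lam\,,\qquad Q=\bar B_\x+\lam\,,\qquad
\xi=\bar S_\x^\star\y-\bar B_\x\fo=\frac1{\kappa^2n}\sum_{i=1}^n\eps_iF_{x_i}\,.
\]
The sample will enter the error bound only through
\[
U=\norm{(Q-P)P^{-1/2}}_\hs\qquad\text{and}\qquad V=\norm{P^{-1/2}\xi}\,.
\]

\subsection{Moment inequalities}
The following lemma is proved in Appendix~\ref{app:ros}.

\begin{lem}\label{le:ros}
Let $k>2$, and let $\zeta,\zeta_1,\dots,\zeta_n$ be i.i.d.\ in a real separable Hilbert space, with $\norm\zeta_{L^k}<\infty$. Then, with $C_k$ depending only on $k$,
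\[
\Big\|\frac1n\sum_{i=1}^n\zeta_i-\E\zeta\Big\|_{L^k}\le C_k\big(n^{-1/2}\norm\zeta_{L^2}+n^{1/k-1}\norm\zeta_{L^k}\big)\,.
\]
\end{lem}

By \eqref{eq:bern}, for each $k>2$ we have $\E[|\eps|^k|X]^{1/k}\le M_k$, where $M_k$ depends only on $k,\sigma,M$.

\begin{prop}\label{prop:mom}
Let $\rho\in\M_\theta(\PPP^<(b,\beta))$ and $k>2$. Put $\delta=(n\lam^{1/b})^{-1/2}$ and $\chi=(n\lam^{1-1/b})^{1/k-1/2}$. Then
\[
\norm U_{L^k}\le C\delta\,(1+\chi)\,,\qquad\norm V_{L^k}\le C\delta\,(\sigma+M_k\chi)\,.
\]
\end{prop}

\begin{proof}
Let $w=\kappa^{-1}\norm{P^{-1/2}F_X}$. Its second moment is the effective dimension:
\begin{equation}\label{eq:effdim}
\NN(\lam):=\E w^2=\sum_{j\ge1}\frac{\mu_j}{\mu_j+\kappa^2\lam}\le\int_0^\infty\frac{dt}{1+\kappa^2\lam t^b/\beta}=C\lam^{-1/b}\,.
\end{equation}
Since $w\le\lam^{-1/2}$, also $\E w^k\le C\lam^{1-k/2-1/b}$. These two bounds read
\[
n^{-1/2}\norm w_{L^2}\le C\delta\,,\qquad n^{1/k-1}\norm w_{L^k}\le C\delta\chi\,.
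\]
For $U$, apply Lemma~\ref{le:ros} to $\zeta=\kappa^{-2}(F_X\otimes F_X)P^{-1/2}$, whose Hilbert--Schmidt norm is at most $w$. For $V$, apply it to the centered vector $\zeta=\kappa^{-2}\eps P^{-1/2}F_X$, whose norm is $\kappa^{-1}|\eps|w$, and condition on $X$ to bound its moments.
\end{proof}

\subsection{An operator perturbation inequality}

\begin{lem}\label{le:powers}
Let $u\ge0$, $v=\max(u,\frac12)$ and $L_v=v\,2^{v+1/2}$. For every sample,
\[
\norm{Q^{-u}P^u-I}_\hs\le L_v\,\lam^{-v}\,U\,.
\]
\end{lem}

\begin{proof}
The spectra of $P$ and $Q$ lie in $[\lam,2]$. The function $x\mapsto x^{2v}$ is $L_v$-Lipschitz on $[0,\sqrt2]$. Hence, for $a,t\in[\lam,2]$,
\[
|(a/t)^u-1|\le|(a/t)^v-1|\le\lam^{-v}|a^v-t^v|\le L_v\lam^{-v}|\sqrt a-\sqrt t|\le L_v\lam^{-v}\,\frac{|t-a|}{\sqrt a}\,.
\]
Let $Pe=ae$. We apply the spectral theorem for $Q$ to this inequality between functions of $t$, and obtain
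\begin{align*}
\norm{(Q^{-u}P^u-I)e}=\norm{(a^uQ^{-u}-I)e}
&\le L_v\lam^{-v}a^{-1/2}\norm{(Q-a)e}\\
&=L_v\lam^{-v}\norm{(Q-P)P^{-1/2}e}\,.
\end{align*}
Square and sum over an orthonormal basis of eigenvectors of $P$, which exists because $B$ is compact.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

\begin{prop}\label{prop:error}
Assume \eqref{eq:source} and $q\ge r+s$. For every sample and every $\lam\in(0,1]$,
\[
\norm{B^s(\fo-f_\z^\lam)}\le C\lam^s\Big(1+\frac U{\sqrt\lam}\Big)^2\Big(R\lam^r+RU+\frac V{\sqrt\lam}\Big)\,.
\]
\end{prop}

\begin{proof}
We have $\fo-f_\z^\lam=r_\lam(\bar B_\x)\fo-g_\lam(\bar B_\x)\xi$. Since $Q$ commutes with functions of $\bar B_\x$,
\[
Q^s(\fo-f_\z^\lam)=\big[Q^{r+s}r_\lam(\bar B_\x)\big]Q^{-r}\fo-\big[Q^{s+1/2}g_\lam(\bar B_\x)\big]Q^{-1/2}\xi\,.
\]
As $r+s\le q$, $s+\frac12\le1$ and $Q\ge\lam$, the bounds \eqref{eq:filter} show that the two brackets have norms at most $C\lam^{r+s}$ and $C\lam^{s-1/2}$. Put $T_u=\norm{Q^{-u}P^u}=\norm{P^uQ^{-u}}$. From $\norm{B^uP^{-u}}\le\kappa^{2u}$ we get
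\[
\norm{B^sQ^{-s}}\le\kappa^{2s}T_s\,,\qquad\norm{Q^{-r}\fo}\le\kappa^{2r}R\,T_r\,,
\]
and clearly $\norm{Q^{-1/2}\xi}\le T_{1/2}V$. Therefore
\[
\norm{B^s(\fo-f_\z^\lam)}\le C\lam^s\,T_s\big(R\lam^rT_r+T_{1/2}V/\sqrt\lam\big)\,.
\]
By Lemma~\ref{le:powers}, $T_s$ and $T_{1/2}$ are at most $1+U/\sqrt\lam$, and $T_r\le1+C(\lam^{-1/2}+\lam^{-r})U$. Inserting these bounds gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
The risk is nondecreasing in $p$, so we may assume $p\ge1$. Fix $\theta$, and take $k=3p$ and $\lam=\lam_{n,(\sigma,R)}$. Then $\lam\to0$, and $n\lam^{2r+1+1/b}=\sigma^2/R^2$ for large $n$. In Proposition~\ref{prop:mom} this gives
\begin{equation}\label{eq:delta}
\delta=\frac R\sigma\,\lam^{r+1/2}\,,\qquad n\lam^{1-1/b}\to\infty\,,\qquad\chi\to0\,.
\end{equation}
So, for $n$ beyond a threshold that may depend on $\theta$ but not on $\rho$,
\[
\norm U_{L^k}\le C\frac R\sigma\lam^{r+1/2}\le\min(\sqrt\lam,\lam^r)\,,\qquad\norm V_{L^k}\le CR\lam^{r+1/2}\,.
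\]
H\"older's inequality, applied to the three random factors in Proposition~\ref{prop:error}, yields
\[
\norm{B^s(\fo-f_\z^\lam)}_{L^p}\le CR\lam^{r+s}=C\,a_{n,(\sigma,R)}\,,
\]
with $C$ independent of $\rho$ and $\theta$.
\end{proof}

\section{Proof of Lower Rate}\label{se:lower}

Fix $\theta$ and write $\lam_n=\lam_{n,(\tau,R)}$. This sequence is nonincreasing, tends to zero, and satisfies $\lam_{n+1}\ge\lam_n/2$. We first find a block of eigenvalues of size $\lam_n$, by the doubling argument of \cite{BM}.

\begin{lem}\label{le:block}
Let $\nu\in\PPP^>(b,\alpha)$. There is $c_0\in(0,1)$, independent of $\theta$, such that for infinitely many $n$ some index $m$ satisfies
\begin{equation}\label{eq:block}
c_0\lam_n\le\mu_{2m}\le\mu_m\le\lam_n\,.
\end{equation}
If $\nu\in\PPP^>_{strong}(b,\alpha)$, then $c_0$ can be chosen so that this holds for all large $n$.
\end{lem}

\begin{proof}
Infinitely many $m$ satisfy $\mu_{2m}\ge2^{-b-1}\mu_m$. Otherwise $\mu_{2^i}=O(2^{-i(b+1)})$, contradicting $\mu_j\ge\alpha j^{-b}$. For each large such $m$, let $n$ be the last index with $\lam_n\ge\mu_m$. Then $\mu_m>\lam_{n+1}\ge\lam_n/2$, so \eqref{eq:block} holds with $c_0=2^{-b-2}$. These $n$ tend to infinity with $m$.

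In the strong case, given $n$, let $m$ be the first index with $\mu_m\le\lam_n$. It tends to infinity with $n$. For large $n$ we thus have $\mu_{2m}\ge\mu_{4(m-1)}\ge4^{-\gamma}\mu_{m-1}>4^{-\gamma}\lam_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $n,m$ satisfy \eqref{eq:block}, and put $\lam=\lam_n$. Then $m\ge(\alpha/\lam)^{1/b}$. Take $n$ so large that
\[
nR^2\lam^{2r+1+1/b}=\tau^2\qquad\text{and}\qquad\kappa R\lam^r\le\tau/4\,.
\]

{\bf Step 1:} A family of distributions. Let $J=\{m+1,\dots,2m\}$ and $c_1=\min\{c_0^r,(\alpha^{1/b}/8)^{1/2}\}$. For $\omega\in\{-1,1\}^J$, put
\[
f_\omega=\Delta\sum_{j\in J}\omega_je_j\,,\qquad\Delta=\frac{c_1R\lam^r}{\sqrt m}\,.
\]
Then $f_\omega=B^rh$ with $\norm h\le\Delta\sqrt m\,(c_0\lam)^{-r}\le R$, and $|Af_\omega|\le\kappa R\lam^r\le\tau/4$. Let $\pi$ be the product of $\nu$ and the uniform distribution on $\{-\tau/2,\tau/2\}$. Define $\rho_\omega$ by its density with respect to $\pi$,
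\[
d_\omega(x,y)=1+\frac{4y\,(Af_\omega)(x)}{\tau^2}\ \ge\ \frac12\,.
\]
Under $\rho_\omega$, the marginal of $X$ is $\nu$, the conditional mean of $Y$ is $(Af_\omega)(X)$, and the noise is bounded by $\tau$. Hence $\rho_\omega\in\M_\theta(\{\nu\})$.

{\bf Step 2:} Testing one sign. Let $\omega,\omega'$ differ only at $j$. Since $(\sqrt{d_\omega}+\sqrt{d_{\omega'}})^2\ge2$ and $\int(Ae_j)^2d\nu=\mu_j\le\lam$,
\begin{align*}
1-\int\sqrt{d_\omega d_{\omega'}}\,d\pi&=\frac12\int\big(\sqrt{d_\omega}-\sqrt{d_{\omega'}}\big)^2d\pi\le\frac14\int(d_\omega-d_{\omega'})^2d\pi\\
&=\frac{4\Delta^2\mu_j}{\tau^2}\le\frac{4c_1^2}{\alpha^{1/b}n}\le\frac1{2n}\,.
\end{align*}
Let $G,G'$ be the densities of $\PP_\omega=\rho_\omega^{\otimes n}$ and $\PP_{\omega'}$ with respect to $\pi^{\otimes n}$. Then $\int\sqrt{GG'}\ge(1-\frac1{2n})^n\ge\frac12$. By the Cauchy--Schwarz inequality,
\[
\frac14\le\int\min(G,G')\int\max(G,G')\le2\int\min(G,G')\,.
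\]
Given any estimator $f_\bullet$, let $\widehat\omega_j\in\{-1,1\}$ be the sign of $\inner{f_\z,e_j}$, with value $1$ at zero. We conclude that
\begin{equation}\label{eq:test}
\PP_\omega[\widehat\omega_j\ne\omega_j]+\PP_{\omega'}[\widehat\omega_j\ne\omega'_j]\ge\int\min(G,G')\ge\frac18\,.
\end{equation}

{\bf Step 3:} Averaging. Let $W_\omega\in[0,1]$ be the fraction of indices $j\in J$ with $\widehat\omega_j\ne\omega_j$. Averaging \eqref{eq:test} over $j$ and $\omega$ gives some $\omega$ with $\E_\omega W_\omega\ge\frac1{16}$. For this $\omega$ we have $\PP_\omega[W_\omega\ge\frac1{32}]\ge\frac1{32}$. A wrong sign at $j$ forces $|\inner{f_\omega-f_\z,e_j}|\ge\Delta$, so
\[
\norm{B^s(f_\omega-f_\z)}\ge(c_0\lam)^s\Delta\sqrt{mW_\omega}=c_0^sc_1\,R\lam^{r+s}\sqrt{W_\omega}\,.
\]
Consequently
\[
\risk_n\big(f_\bullet,\M_\theta(\{\nu\})\big)\ge32^{-1/2-1/p}\,c_0^sc_1\,a_{n,(\tau,R)}\,.
\]
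The constant is independent of $\theta$ and of the estimator. By Lemma~\ref{le:block}, the bound holds for infinitely many $n$, and for all large $n$ in the strong case. The assertions on $a_{n,(\sigma,R)}$ follow from \eqref{eq:tau} and the identity
\begin{equation}\label{eq:ratio}
a_{n,(\tau,R)}=(\tau/\sigma)^{\frac{2b(r+s)}{2br+b+1}}\,a_{n,(\sigma,R)}\,.
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
Every $\nu\in\PPP'$ satisfies $\mu_{2j}/\mu_j\ge2^{-b}\alpha/\beta$, and so lies in $\PPP^>_{strong}(b,\alpha)$. Theorems~\ref{th:upper} and~\ref{th:lower} therefore give (i) and the lower rate in (ii).

Next, \eqref{eq:bern} implies the same condition with $(\sigma,M)$ replaced by $(\tau,M\sigma^2/\tau^2)$. For $k=2$ this is the bound $\E[\eps^2|X]\le\tau^2$, and for $k\ge3$ it follows from $\tau\le\sigma$. Theorem~\ref{th:upper}, applied with these parameters, gives the upper rate in (ii).

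Finally, if $\inf_\Theta M/\sigma=0$, then $\inf_\Theta\tau/\sigma=0$ by \eqref{eq:tau}. Thus (iii) follows from \eqref{eq:ratio} and the upper rate in (ii).
\end{proof}

\appendix

\section{Proof of the Moment Inequality}\label{app:ros}

\begin{proof}[Proof of Lemma \ref{le:ros}]
Centering at most doubles $\norm\zeta_{L^2}$ and $\norm\zeta_{L^k}$, so assume $\E\zeta=0$. The function $t\mapsto\norm{x+ty}^k$ is twice continuously differentiable, with second derivative at most $k(k-1)\norm{x+ty}^{k-2}\norm y^2$. Taylor's formula gives, with $K$ depending only on $k$,
\[
\norm{x+y}^k\le\norm x^k+k\norm x^{k-2}\inner{x,y}+K\big(\norm x^{k-2}\norm y^2+\norm y^k\big)\,.
\]
Put $Z_i=\zeta_1+\dots+\zeta_i$, $Z_0=0$ and $\Lambda=\max_{i\le n}\norm{Z_i}_{L^k}<\infty$. Take expectations with $x=Z_{i-1}$ and $y=\zeta_i$. The linear term vanishes by independence, and $\E\norm{Z_{i-1}}^{k-2}\le\Lambda^{k-2}$. Summing over $i$, we get
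\[
\Lambda^k\le Kn\,\Lambda^{k-2}\norm\zeta_{L^2}^2+Kn\,\norm\zeta_{L^k}^k\,.
\]
One of the two terms on the right is at least $\Lambda^k/2$. Hence $\Lambda\le(2Kn)^{1/2}\norm\zeta_{L^2}+(2Kn)^{1/k}\norm\zeta_{L^k}$, and it remains to divide by $n$.
\end{proof}

\section{An Exponential Deviation Bound}\label{app:dev}

\begin{cor}
In the setting of Theorem~\ref{th:upper}, fix $\theta$ and let $\lam=\lam_{n,(\sigma,R)}$. There is $n_0$ such that for all $n\ge n_0$, all $\rho\in\M_\theta(\PPP^<(b,\beta))$ and all $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\norm{B^s(\fo-f_\z^\lam)}\le C\,\ell\,\Big(1+\frac R\sigma\lam^r\ell\Big)^2a_{n,(\sigma,R)}\,,\qquad\ell=\log(4/\eta)\,.
\]
\end{cor}

For $\ell\le(\sigma/R)\lam^{-r}$, a range of order $n^{br/(2br+b+1)}$, the right-hand side is at most $4C\ell\,a_{n,(\sigma,R)}$. This is the bound of \cite[Corollary 5.9]{BM}.

\begin{proof}
We use the inequality of Pinelis and Sakhanenko \cite{PS} in the form given in \cite{CDV}. Let $\zeta_i$ be i.i.d.\ in a real separable Hilbert space, with $\E\norm{\zeta_i-\E\zeta_i}^k\le\frac12k!\,\Sigma^2H^{k-2}$ for all integers $k\ge2$. Then, with probability at least $1-\eta/2$,
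\[
\Big\|\frac1n\sum_{i=1}^n\zeta_i-\E\zeta_1\Big\|\le2\ell\Big(\frac Hn+\frac\Sigma{\sqrt n}\Big)\,.
\]
In the proof of Proposition~\ref{prop:mom} we have $\E w^k\le\NN(\lam)\lam^{1-k/2}$. The two variables used there thus satisfy the hypothesis with $(\Sigma,H)$ equal to $2(\sqrt{\NN(\lam)},\lam^{-1/2})$ and $\kappa^{-1}(\sigma\sqrt{\NN(\lam)},M\lam^{-1/2})$, respectively. By \eqref{eq:effdim} and \eqref{eq:delta}, $\sqrt{\NN(\lam)/n}\le C\delta$ and $1/(n\sqrt\lam)=o(\delta)$. So, for $n\ge n_0$, with probability at least $1-\eta$,
\[
U\le C\ell\,\frac R\sigma\lam^{r+1/2}\le\ell\lam^r\,,\qquad V\le C\ell R\lam^{r+1/2}\,.
\]
Now apply Proposition~\ref{prop:error}.
\end{proof}

\end{document}
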